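# Lipschitz Interpolation from Noisy States: Minimax Rates and a Phase Transition at Lipschitz Constant One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known convergence rates for Lipschitz interpolation assume that the state of the plant is measured exactly. This paper determines how fast an unknown Lipschitz system can be learned when every state measurement is noisy. We obtain the minimax online prediction error up to a logarithmic factor, for every norm and for arbitrary closed-loop inputs. Let $D$ be the number of arguments of the unknown map, $L$ its Lipschitz constant and $\eta$ the boundary exponent of the noise. For $L<1$ the exact-state rate $n^{-1/(D+\eta)}$ survives. For $L>1$ the error stalls at order $(L-1)^{1/\eta}$. At $L=1$ a new rate appears, and it depends on the shape of the unit ball: for the $p$-norm with $1\le p\le2$ it is $n^{-1/(D+\eta+\eta(D-1)/p)}$. The bounds hold uniformly across the transition. A single predictor attains them without knowing the Lipschitz constant or the norm. We also determine how many exact samples are needed for multi-step simulation, and we derive tracking rates for a learning controller with noisy state feedback.

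## 1 Introduction

Lipschitz interpolation, also called non-linear set membership or kinky inference, is a standard non-parametric method in learning-based control (Milanese and Novara, 2004; Beliakov, 2006; Calliess et al., 2020). Huang, Roberts and Calliess (2023) analysed it under bounded stochastic noise. If the noise has mass of order $\epsilon^\eta$ within $\epsilon$ of its bounds, they show that a Lipschitz function of $D$ variables is learned at the rate $(\log n/n)^{1/(D+\eta)}$. The exponent depends neither on the Lipschitz constant nor on the $p$-norm used. They carry this rate over to closed loops that keep sampling a whole region.

Their section on control closes with two open problems: states that are observed with noise, and a Lipschitz constant that is unknown. The first changes the nature of the task, because the learner no longer knows where the map has been evaluated. The usual set membership remedy absorbs the state noise into the error bound, which gives a guarantee that does not vanish. Treating the data as an errors-in-variables regression leads to deconvolution rates, which are logarithmic for Gaussian noise (Fan and Truong, 1993).

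Other work covers neighbouring settings. Single-trajectory guarantees are available when the state is observed exactly (Ziemann et al., 2022; Kachaiev et al., 2026). Lalley and Nobel (2006) study when the orbit of an autonomous expansive map can be denoised, and Meroi et al. (2026) study closed-loop identification with neural models. For marginally stable plants, vanishing prediction error or regret is known for linear systems (Ghai et al., 2020) and, under a further learnability condition, for non-linear ones (Dogariu et al., 2025). We know of no minimax rates for Lipschitz plants with inputs and noisy states. This paper makes the following contributions.

- **(Main Result)** Theorem 6 gives the minimax prediction error, up to a logarithmic factor, as a function of the sample size, the Lipschitz constant and the norm. No excitation or mixing is assumed. The norm enters through one quantity: the smallest volume of the set of points lying almost between two given states.
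- Theorem 11 shows that the errors of a Lipschitz interpolant accumulate much more slowly than one-step bounds suggest. For a Euclidean non-expansive plant, simulating $T$ steps to accuracy $r$ takes about $r^{-D}T^{(D-1)/2}$ exact samples, and this is sharp. Adding up one-step errors, as in Asadi et al. (2018), would call for $r^{-D}T^{D}$.
- One predictor attains the rate for all Lipschitz constants and all norms. It yields a controller whose average tracking error vanishes under noisy state feedback whenever the plant is non-expansive in some norm (Corollary 13).

Several of our tools are classical. Approximate midpoints come from the non-linear geometry of Banach spaces (Benyamini and Lindenstrauss, 2000), and our sampling sets are relatives of dense forests (Solomon and Weiss, 2016). The predictor uses exponential weights (Littlestone and Warmuth, 1994; Zhang, 2006) and periodic quantised state corrections (Liberzon and Mitra, 2018). The error floor for $L>1$ is a form of the data-rate obstruction (Tatikonda and Mitter, 2004).

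## 2 Learning from Noisy States: Set-up & Assumptions

Let $d\ge1$, $s\ge0$ and $D=d+s$. We consider the plant

$$x_{t+1}=f(x_t,u_t)+v_t,\qquad y_t=x_t+e_t. \tag{1}$$

The state $x_t\in\mathbb R^d$ is hidden. The measurement $y_t$ and the inputs $u_t\in\mathbb R^s$ and $v_t\in\mathbb R^d$ are observed.

We write $|\cdot|$ for the maximum norm and identify a state vector $x$ with $(x,0)\in\mathbb R^D$. For $\kappa\in\mathbb N$, let $\mathcal N_\kappa$ be the set of norms $N$ on $\mathbb R^D$ with $\kappa^{-1}|a|\le N(a)\le\kappa|a|$. Every norm belongs to some $\mathcal N_\kappa$. As in Huang et al. (2023), the unknown map is bounded and Lipschitz:

$$Lip(L,N):=\{f:\mathbb R^D\to[-1,1]^d \;:\; N(f(a)-f(b))\le L\,N(a-b)\ \text{ for all }a,b\}.$$

The operating region is $\mathcal Z:=[-3,3]^D$. The noise has a fixed law $P$, with an exponent $\eta\in(0,2]$ specified below.

**Definition 1 (Scenarios and risk).** A *scenario* consists of a map $f\in Lip(L,N)$, an initial state $x_1$, and a process $(u_t,v_t,e_t)$ adapted to a filtration $(\mathcal G_t)$. Each $e_t$ has law $P$, each $e_{t+1}$ is independent of $\mathcal G_t$, and $(x_t,u_t)\in\mathcal Z$ for $t\le n$.

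A *predictor* computes an estimate $\hat F_t$ of $F_t:=f(x_t,u_t)$ from $y_1,\dots,y_t$, $u_1,\dots,u_t$ and $v_1,\dots,v_{t-1}$. Its error and the minimax risk are

$$\mathrm{Err}_n:=\Big(\frac1n\sum_{t=1}^n\mathbb E|\hat F_t-F_t|^\eta\Big)^{1/\eta},\qquad \mathcal R_n(L,N):=\inf_{\text{predictors}}\ \sup_{\text{scenarios}}\ \mathrm{Err}_n .$$

The inputs may come from any feedback law, including one that uses the predictor. The difference $\hat F_t-F_t$ is also the error of $\hat F_t+v_t$ as a prediction of the next state. Errors are averaged over time because arbitrary inputs can enter an unexplored region at the last step.

**Assumption 2 (Noise, for upper bounds).** One of the following holds.

(a) We have $|e|\le\bar e$ almost surely, with $\bar e$ known. There are $\gamma,\Gamma>0$ such that, for every coordinate $k$, both signs and all $\epsilon\in(0,2]$,
$$\gamma\epsilon^\eta\le\mathbb P(\pm e^k>\bar e-\epsilon)\le\Gamma\epsilon^\eta .$$

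(b) We have $\eta=2$ and $\mathbb E\exp\langle\xi,e\rangle\le\exp(\sigma^2\|\xi\|_2^2/2)$ for all $\xi$, with $\sigma>0$ known.

**Assumption 3 (Noise, for lower bounds).** The law $P_h$ of $e+h$ satisfies $\int\sqrt{dP\,dP_h}\ge1-\Gamma|h|^\eta$ for all $h\in\mathbb R^d$.

**Example 4 (Noise distributions).** Case (a) is a two-sided form of the boundary assumption of Huang et al. (2023). Suppose the coordinates of the noise are independent. Both assumptions hold with $\eta=1$ for uniform and truncated Gaussian noise, and with $\eta=2$ for Gaussian noise. For $0<\eta<2$ they hold for densities proportional to $(\bar e^2-y^2)^{\eta-1}$ on $(-\bar e,\bar e)$ (Ibragimov and Has'minskii, 1981).

Throughout, $c$ and $C$ denote positive constants that depend only on $d$, $s$, $\kappa$ and the constants in the noise assumptions. In particular they do not depend on $n$ or $L$.

**Definition 5 (Lens volume).** For a state vector $w$ with $N(w)=1$ and for $\delta>0$, the *lens* around the segment $[-w,w]$ is
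$$I(w,\delta):=\{a\in\mathbb R^D: N(w+a)+N(w-a)\le2+\delta\}.$$
We set $V(\delta)=V_N(\delta):=\inf_w\operatorname{vol}I(w,\delta)$, where the infimum runs over unit state vectors.

A lens consists of the points through which one can travel from $-w$ to $w$ with a detour of at most $\delta$. It is convex and symmetric, and it lies between the balls of radii $\delta/2$ and $1+\delta/2$. The detour is a convex function of $a$ that vanishes at $0$. Hence

$$0<V(\delta)\le V(t\delta)\le t^DV(\delta)\quad(t\ge1),\qquad V(1)\le(3\kappa)^D. \tag{2}$$

In particular, $V$ is continuous.

## 3 Minimax Convergence Rates

Put $\Delta(r):=\max\{r^\eta,\,1-L\}$. Roughly, $1/\Delta(r)$ is the lifetime of a state error of size $r$: the sensor reveals it after $r^{-\eta}$ steps, unless the plant has forgotten it first. Let $r_n$ be the largest $r\in(0,1]$ with

$$n\,r^{D+\eta}\,V(\Delta(r))\le1. \tag{3}$$

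**Theorem 6.** *Let $N\in\mathcal N_\kappa$, $L\in[1/2,2]$ and $n\ge1$.*

*(i) Under Assumption 2, the predictor of Definition 12 satisfies, in every scenario,*
$$\mathrm{Err}_n\le C\Big[r_n\,(\log en)^{2/(D+\eta)}+(L-1)_+^{1/\eta}\Big].$$
*This predictor does not depend on $n$, $L$, $N$ or $\kappa$. Of the noise it uses only $\bar e$ in case (a) and $\sigma$ in case (b).*

*(ii) Under Assumption 3,*
$$\mathcal R_n(L,N)\ge c\Big[r_n+(L-1)_+^{1/\eta}\Big].$$

**Proof.** See Section 5 for (i) and Appendix A for (ii). ∎

For $L>2$ the risk is of order one by monotonicity. For the usual norms, the lens volume is a power of $\delta$.

**Proposition 7.** *For each norm in the table, $V(\delta)\asymp\delta^m$ on $(0,1]$.*

| Norm $N(x,u)$ | Exponent $m$ |
|---|---|
| $\lVert(x,u)\rVert_p$, $1\le p\le2$ | $(D-1)/p$ |
| $\lVert(x,u)\rVert_p$, $2\le p<\infty$ | $(d-1)/2+s/p$ |
| $\lVert(x,u)\rVert_\infty$ | $d-1$ |
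| $\lVert x\rVert_2+\beta\lVert u\rVert_2$, $\beta>0$ | $(d-1)/2+s$ |

**Proof.** See Appendix B. ∎

Write $\tau_n:=n^{-\eta/(D+\eta+m\eta)}$. Solving (3) gives three regimes, each up to the logarithmic factor.

- **For $L\le1-\tau_n$:** the risk is $(n(1-L)^m)^{-1/(D+\eta)}$. For a fixed contraction, noisy states leave the exponent of Huang et al. (2023) unchanged.
- **For $|L-1|\le\tau_n$:** the risk is $n^{-1/(D+\eta+m\eta)}$.
- **For $L\ge1+\tau_n$:** the risk is $(L-1)^{1/\eta}$, however long the record.

As an example, take two states, one input $u$ and uniform noise. The exact-state rate is $n^{-1/4}$ for every $L$ and $p$. With noisy states and $L=1$, the rate is $n^{-1/5}$ for the Euclidean norm and $n^{-1/6}$ for the $1$-norm. Equivalent norms therefore give different exponents. The case $L=1$ is a common one, since it contains integrators and lossless oscillators.

## 4 Multi-step Errors of Lipschitz Interpolants

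The mechanism is easiest to see for the Euclidean norm. Let $f$ and $g$ be non-expansive and agree at a point $q$ within distance $h$ of the midpoint of $a$ and $b$. The parallelogram law gives

$$\|f(a)-g(b)\|_2^2\le(\|a-q\|_2+\|q-b\|_2)^2\le\|a-b\|_2^2+4h^2 .$$

Two such maps that agree on an $h$-net can differ by order $h$ in one step. Yet their trajectories separate by at most $2h\sqrt t$ in $t$ steps. The argument needs only a sample that lies almost between the two states, so it is enough to place a sample in every lens.

**Lemma 8 (Sampling every lens).** *For $N\in\mathcal N_\kappa$ and $r,\delta\in(0,1]$ there is a set $A=A(N,r,\delta)\subset\mathbb R^D$ with*
$$\#A\le C\,r^{-D}\,V(\delta)^{-1}\log\frac{e}{r\delta}$$
*and the following property. Whenever $a\in\mathcal Z$ and $b-a$ is a state vector, some $q\in A$ satisfies*
$$N(a-q)+N(q-b)\le\max\{N(a-b),2r\}+\delta r. \tag{4}$$

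**Proof.** Consider pairs $(o,w)$, where $o$ is within $N$-distance $1$ of $\mathcal Z$ and $w$ is a unit state vector. Choose a net of such pairs with $N$-accuracy $\delta r/8$ in $o$ and $\delta/8$ in $w$. It can be taken to have at most $(C/(r\delta))^{2D}$ elements. If $(o',w')$ approximates $(o,w)$, the triangle inequality gives
$$o'+rI(w',\delta/2)\subset o+rI(w,\delta).$$
By (2), each set on the left has volume at least $(r/2)^DV(\delta)$. All of them lie in a fixed cube of side $C$. Draw the stated number of points uniformly from that cube. By a union bound, they meet all these sets with positive probability. So there is a set $A$ that meets every $o+rI(w,\delta)$.

Write $b-a=2\tau w$ with $\tau\ge0$ and $w$ a unit state vector. If $\tau\ge r$, take $o=a+rw$ and $q\in A\cap(o+rI(w,\delta))$. The path from $a$ through $q$ and $a+2rw$ to $b$ has length at most $2\tau+\delta r$, which gives (4).

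If $\tau<r$, take $o=(a+b)/2$ and choose $q$ in the same way. The function $\theta\mapsto N(o+\theta w-q)+N(o-\theta w-q)$ is even and convex. Its value at $\tau$ is therefore at most its value at $r$, which is at most $(2+\delta)r$. ∎

**Lemma 9 (Error propagation).** *Let $f,g\in Lip(\Lambda,N)$ satisfy $N(f-g)\le\delta r$ on $A(N,r,\delta)$. Let $T\in\mathbb N$ and suppose that*
$$\Lambda\le1-\delta/2,\qquad\text{or}\qquad \Lambda\le1+\tfrac{3}{2T}\ \text{ and }\ \delta\le\tfrac1T. \tag{5}$$
*Let $(x_t)$ and $(z_t)$ be trajectories of $f$ and $g$ under the same inputs. If $t\le T+1$ and $(x_\tau,u_\tau)\in\mathcal Z$ for all $\tau<t$, then*
$$N(x_t-z_t)\le5\max\{N(x_1-z_1),2r\}+20r .$$

**Proof.** Put $E_\tau=N(x_\tau-z_\tau)$. Apply (4) to $a=(x_\tau,u_\tau)$ and $b=(z_\tau,u_\tau)$. Since $\Lambda\le3$,
$$E_{\tau+1}\le\Lambda N(a-q)+\delta r+\Lambda N(q-b)\le\Lambda\max\{E_\tau,2r\}+4\delta r .$$
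Iterate from the last time before $t$ at which $E_\tau\le2r$, or from time $1$ if there is none. For some $k\le T$ this gives
$$E_t\le\Lambda^k\max\{E_1,2r\}+4\delta r\sum_{l<k}\Lambda^l .$$
Under either condition in (5) we have $\Lambda^k\le5$ and $\delta\sum_{l<k}\Lambda^l\le5$, because $e^{3/2}<5$. ∎

The converse is that one independent bit can be hidden in each region of the volume of a lens. Let $B_0:=\{a:N(a)\le1/(2\kappa)\}$.

**Lemma 10 (Plants with hidden drifts).** *Let $0<\delta\le1/2$, $\delta\ge1-L$ and $0<r\le1/(4\kappa)$. There are a unit state vector $w$, a linear functional $\varphi$ and a symmetric set $E$ with $\operatorname{vol}E\le Cr^DV(\delta)$ such that the following hold.*

*(i) The number $\alpha:=(1-\delta)\varphi(w)$ satisfies $|\alpha|\le1-\delta$ and $1-\alpha\le(D+1)\delta$.*

*(ii) Let $a_1,\dots,a_M\in B_0$ have pairwise differences outside $E$, and let $A$ be a finite set that avoids every $a_i+E$. For each $\omega\in\{\pm1\}^M$ there is $f_\omega\in Lip(L,N)$ with*
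$$f_\omega(a_i+\zeta w)=\big[(1-\delta)\varphi(a_i)+\alpha\zeta+(1-\delta)\delta r\,\omega_i\big]w\qquad(|\zeta|\le r).$$
*The values of $f_\omega$ on $A$ do not depend on $\omega$.*

**Proof.** Choose $w$ with $\operatorname{vol}I(w,\delta)\le2V(\delta)$. Lemma 15 in Appendix B provides a linear $\varphi$ with $|\varphi|\le N$ such that $G:=N-\varphi$ satisfies
$$G(w)\le D\delta,\qquad \operatorname{vol}\{G\le\delta\}\le CV(\delta).$$
This gives (i).

Put $E_0=\{G\le2\delta r\}+[-2r,2r]w$ and $E=E_0\cup(-E_0)$. Since $G$ is subadditive and positively homogeneous, $E_0+2rw\subset\{G\le(2+4D)\delta r\}$. The bound on $\operatorname{vol}E$ follows.

If $a-a'\notin E$ and $b=a-a'+\tau w$ with $|\tau|\le2r$, then both $G(b)$ and $G(-b)$ exceed $2\delta r$. In other words,
$$N(b)>|\varphi(b)|+2\delta r .$$
Define $\psi_\omega=\varphi+\delta r\omega_i$ on the segment $a_i+[-r,r]w$, and $\psi_\omega=\varphi$ on $A$. By the last inequality, $\psi_\omega$ is well defined and $1$-Lipschitz. Extend it to $\mathbb R^D$ by $\inf_b[\psi_\omega(b)+N(\cdot-b)]$ and clip the result to $[-1/\kappa,1/\kappa]$. The clipping is inactive on the segments. Then $f_\omega:=(1-\delta)\psi_\omega w$ has the required properties. ∎

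These plants can be steered along the segments by inputs that do not depend on $\omega$. Write $a_i=(\bar x_i,\bar u_i)$ and fix a schedule of indices $i(1),i(2),\dots$. Take
$$x_1=\bar x_{i(1)},\qquad u_t=\bar u_{i(t)},\qquad v_t=\bar x_{i(t+1)}-(1-\delta)\varphi(a_{i(t)})w .$$
By induction, $(x_t,u_t)=a_{i(t)}+\zeta_tw\in\mathcal Z$, where

$$\zeta_1=0,\qquad\zeta_{t+1}=\alpha\zeta_t+(1-\delta)\delta r\,\omega_{i(t)},\qquad|\zeta_t|\le r. \tag{6}$$

Suppose the index $i$ is first scheduled at time $t_0+1$ and is kept for $k\ge1/\delta$ steps. Flipping $\omega_i$ leaves $x_1,\dots,x_{t_0+1}$ unchanged. It changes $F_{t_0+k}$, in the norm $N$, by

$$2(1-\delta)\delta r\,\frac{1-\alpha^k}{1-\alpha}\ \ge\ \frac{r}{2(D+1)}. \tag{7}$$

This already settles the problem of simulation from exact data.

**Theorem 11 (Multi-step simulation).** *Let $L\in[1/2,1]$, $T\ge2$, $\delta=\max\{1/T,1-L\}$ and $0<r\le1/(4\kappa)$.*

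*(i) There is a set of at most $Cr^{-D}V(\delta)^{-1}\log(e/(r\delta))$ points with the following property. If $f,g\in Lip(L,N)$ agree on it, their trajectories from the same state under the same inputs stay within $N$-distance $30r$ for $T$ steps, provided that the trajectory of $f$ stays in $\mathcal Z$.*

*(ii) For every set of fewer than $cr^{-D}V(\delta)^{-1}$ points, there are $f,g\in Lip(L,N)$ that agree on it and have two such trajectories at $N$-distance at least $r/(2D+2)$ after $T$ steps.*

**Proof.** Part (i) follows from Lemmas 8 and 9 with $\Lambda=L$. For (ii), the translates of $E$ by the given points have total volume less than $\operatorname{vol}B_0$. Choose $a_1\in B_0$ outside them, apply Lemma 10 with $M=1$, and use (7). ∎

When states are measured in the maximum norm, the componentwise Lipschitz interpolant, clipped to $[-1,1]^d$, is an admissible $g$ in part (i). For the Euclidean norm one can use a clipped Kirszbraun extension.

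## 5 Prediction without the Lipschitz Constant or the Norm

With noisy states, the values of $f$ on the set $A$ of Lemma 8 are never observed. The predictor therefore runs an interpolant of every possible table of rounded values, and lets the measurements weigh these simulations against each other.

We use the following result of Bronshtein (1976): for $D\ge2$, the compact convex subsets of a ball in $\mathbb R^D$ have an $\epsilon$-net in the Hausdorff distance of log-cardinality $O(\epsilon^{-(D-1)/2})$. Apply it to dual unit balls. For each $j\in\mathbb N$ we obtain a finite set $\mathcal N_{\kappa,j}\subset\mathcal N_\kappa$ such that every $N\in\mathcal N_\kappa$ has some $N'\in\mathcal N_{\kappa,j}$ with

$$e^{-1/(20j)}N\le N'\le e^{1/(20j)}N,\qquad\text{and}\qquad \log\#\mathcal N_{\kappa,j}\le C\big(j^{(D-1)/2}+\log j\big). \tag{8}$$

For $D=1$ this is immediate.

**Definition 12 (Aggregated Lipschitz interpolation).** An *observer* is drawn from the following prior $\pi$.

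1. Draw $\kappa,i,j,T\in\mathbb N$ independently, each taking the value $k$ with probability $1/(k(k+1))$. Put $\rho=1/i$ and $\delta=1/j$.
2. Draw $N'$ uniformly from $\mathcal N_{\kappa,j}$, and $\Lambda$ uniformly from the multiples of $\delta/4$ in $(0,3]$.
3. Partition $\mathbb R^d$ into cubes of side $\delta\rho/\kappa$. Call two maps in $Lip(\Lambda,N')$ equivalent if their values lie in the same cube at each point of $A(N',\rho,\delta)$. Fix one representative of each class and draw $g$ uniformly among them.
4. For $t=1,T+1,2T+1,\dots$, draw independent corrections $k_t\in\mathbb Z^d$ with probabilities $3^{-d}2^{-\|k\|_1}$. Put $k_t=0$ at all other times.

The observer $o$ runs the recursion
$$z_1=\rho k_1,\qquad F_t^o=g(z_t,u_t),\qquad z_{t+1}=F^o_t+v_t+\rho k_{t+1}.$$
Let $\ell(y)=\mathbf 1\{|y|>\bar e\}$ in case (a) of Assumption 2, and $\ell(y)=\|y\|_2^2/(4\sigma^2)$ in case (b). The prediction $\hat F_t$ is the coordinatewise lower median of $F_t^o$ under
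$$\pi_t(do)\ \propto\ \exp\Big(-\sum_{\tau<t}\ell(y_{\tau+1}-v_\tau-F_\tau^o)\Big)\pi(do).$$

In case (a) this is a soft set membership rule: an observer loses weight each time it violates the noise bound.

**Proof of Theorem 6(i).** Let $r$ be the quantity in square brackets. Errors never exceed $2$, so we may assume $r<1$. Then equality holds in (3) at $r_n$. Since $V$ and $\Delta$ are non-decreasing,

$$n\,r^{D+\eta}V(\Delta(r))\ge\log^2(en),\qquad L\le1+r^\eta. \tag{9}$$

*Step 1: an accurate observer.* Take the true $\kappa$ and set
$$i=\lceil1/r\rceil,\qquad j=\lceil1/\Delta(r)\rceil,\qquad T=\lfloor r^{-\eta}\rfloor .$$
Choose $N'$ as in (8). Let $\Lambda$ be $Le^{\delta/10}$ rounded up to a multiple of $\delta/4$. Then $f\in Lip(\Lambda,N')$ and $\Lambda\le L+\delta/2$.

If $\Delta(r)=1-L$, then $\Lambda\le1-\delta/2$. Otherwise $\delta\le r^\eta\le1/T$ and $\Lambda\le1+3/(2T)$. In both cases (5) holds.

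Let $g$ be the representative of the class of $f$. At each correction time, choose $k_t$ by rounding, so that $|x_t-z_t|\le\rho$. Denote the resulting forecasts by $F_t^*$. They are $\mathcal G_t$-measurable. Lemma 9, applied with $(N',\rho,\delta)$ between consecutive corrections, gives

$$|F^*_t-F_t|\le Cr\qquad(t\le n). \tag{10}$$

It follows that $|k_t|\le C$ for $1<t\le n$, while $|k_1|\le Ci$.

*Step 2: its prior mass.* We first compare the lens volumes of $N$ and $N'$. Let $w'$ be an $N'$-unit state vector and $\theta=N(w')$. Because $e^{\delta/10}(2+\delta/2)\le2+\delta$, the $N'$-lens $I(w',\delta)$ contains $\theta$ times the $N$-lens $I(w'/\theta,\delta/2)$. Since $\delta\ge\Delta(r)/2$, (2) gives
$$V_{N'}(\delta)\ge cV(\Delta(r)).$$

The number of classes in item 3 of Definition 12 is at most $(Cij)^{d\,\#A}$. So, on every sample path, the observers that make the same choices as ours up to time $n$ have prior mass at least $e^{-K}$, where
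$$K=C\Big[\log(e\,ijT)+j^{(D-1)/2}+i+\frac{r^{-D}\log^2(e\,ij)}{V(\Delta(r))}+\frac nT\Big].$$
As $\eta\le2$, we have $j,T\le2r^{-2}$, so the first three terms are at most $Cr^{-D}$. From (2) and (9) we get $r^{-D}\le Cnr^\eta$ and $\log(e\,ij)\le C\log(en)$. Using (9) for the fourth term, we conclude that

$$K\le Cnr^\eta. \tag{11}$$

*Step 3: aggregation.* For $|h|\le2$, the increment $X(h):=\ell(e+h)-\ell(e)$ satisfies

$$\mathbb E\exp(-X(h))\le1-c|h|^\eta,\qquad\mathbb EX(h)\le C|h|^\eta. \tag{12}$$

In case (a), $X(h)$ is the indicator of an event whose probability lies between $\gamma|h|^\eta$ and $d\Gamma|h|^\eta$. In case (b), the first expectation is at most $\exp(-\|h\|_2^2/(8\sigma^2))$ and the second equals $\|h\|_2^2/(4\sigma^2)$.

Let $X_t(h)=\ell(e_{t+1}+h)-\ell(e_{t+1})$ and
$$W_t=\int\exp\Big(-\sum_{\tau\le t}X_\tau(F_\tau-F^o_\tau)\Big)\pi(do),\qquad W_0=1 .$$
Since $y_{\tau+1}-v_\tau-F^o_\tau=e_{\tau+1}+F_\tau-F^o_\tau$, we have
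$$W_t/W_{t-1}=\int\exp\big(-X_t(F_t-F_t^o)\big)\,\pi_t(do).$$
Jensen's inequality and (12) give
$$\mathbb E\big[\log(W_t/W_{t-1})\,\big|\,\mathcal G_t\big]\le-c\int|F^o_t-F_t|^\eta\,\pi_t(do)\le-\frac c2|\hat F_t-F_t|^\eta .$$
For the last step, take the coordinate in which $\hat F_t-F_t$ is largest in absolute value. In that coordinate, at least half of the mass of $\pi_t$ is at least as far from $F_t$ as the median.

On the other hand, $\log W_n\ge-K-\sum_{t\le n}X_t(F_t-F^*_t)$. Take expectations and use (10), (11) and (12):
$$\frac c2\sum_{t\le n}\mathbb E|\hat F_t-F_t|^\eta\le-\mathbb E\log W_n\le Cnr^\eta .$$
This is the claim. ∎

## 6 Consequences for Learning-Based Control

Suppose that $v_t$ is the control and that $u_t\in[-3,3]^s$ is a measured signal. The state is to follow a reference $\xi_t\in[-1,1]^d$, announced one step ahead. We use the certainty-equivalent law
$$v_t=\xi_{t+1}-\hat F_t,$$
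with $\hat F_t$ from Definition 12.

**Corollary 13 (Tracking with noisy state feedback).** *Let Assumption 2 hold, let $|x_1|\le3$, and let $f\in Lip(L,N)$ with $L\in[1/2,2]$ and $N\in\mathcal N_\kappa$. Then, for all $n$,*
$$\Big(\frac1n\sum_{t=1}^n\mathbb E|x_{t+1}-\xi_{t+1}|^\eta\Big)^{1/\eta}\le C\Big[r_n(\log en)^{2/(D+\eta)}+(L-1)_+^{1/\eta}\Big].$$
*If $f$ is non-expansive in some norm, the right-hand side is $O(n^{-1/(D(1+\eta))})$ up to the logarithmic factor.*

**Proof.** We have $x_{t+1}-\xi_{t+1}=F_t-\hat F_t$, and both $F_t$ and $\hat F_t$ lie in $[-1,1]^d$. Hence $|x_{t+1}|\le3$, the closed loop is a scenario, and Theorem 6(i) applies.

Every lens contains the convex hull of $\pm w$ and the ball of radius $\delta/2$. So $V(\delta)\ge c\delta^{D-1}$ for $\delta\le1$, and (3) gives the last statement. ∎

The controller needs no probing signal and no sampling condition. It does not need to know the norm in which the plant is non-expansive.

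## 7 Conclusion

With noisy states, the Lipschitz constant decides whether the worst-case prediction error can vanish. At the critical value one, the geometry of the norm decides how fast it does so. The lens volume governs both this statistical problem and multi-step simulation from exact data, and neither the constant nor the norm has to be known.

The results have limits. A logarithmic gap separates the two bounds. The predictor shows what is attainable but is not computationally efficient, and the model has no process noise. The lower bound concerns prediction under worst-case inputs. A controller can choose where to operate, so we do not claim that Corollary 13 is optimal for tracking. Finding the tracking exponent at $L=1$, and an efficient predictor with the rate of Theorem 6, are natural next problems.

## Appendix A. Proof of Theorem 6(ii)

We follow Assouad's method: average over independent signs and flip one sign at a time, using Lemma 14. Fix a constant $r_0>0$ with
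$$r_0\le\frac1{8\kappa},\qquad r_0^\eta\le\frac12,\qquad\Gamma(4\kappa r_0)^\eta\le\frac12,\qquad 8(3\kappa r_0)^D<1 .$$

**The term $r_n$.** Put $r=\min\{r_n,r_0\}$, so that $r\ge r_0r_n$. Let $\delta=\Delta(r)\le1/2$ and $J=\lceil1/\delta\rceil\le2r^{-\eta}$.

Suppose first that $n<4J$. Then $nr^{D+\eta}V(\delta)\le8r^DV(1)<1$, so $r\ne r_n$. Hence $r=r_0$ and $n\le C$. The constant maps $\pm(1,\dots,1)$ cannot be distinguished at time $1$. This gives $\mathcal R_n^\eta\ge1/(2n)\ge c$, which suffices.

Now let $n\ge4J$. Take $E$ from Lemma 10. Choose points $a_i\in B_0$ one after another, each outside the translates of $E$ by the earlier ones. By comparing volumes and using (3), we obtain $M$ points with
$$M\ge\frac{\operatorname{vol}B_0}{\operatorname{vol}E}\ge\frac{c}{r^DV(\delta)}\ge c\,nr^\eta .$$
Let $T=\lceil C_0r^{-\eta}\rceil$, with the constant $C_0$ so large that $MT\ge n$ and $T\ge4J$. Steer the plants $f_\omega$ as in (6), with the schedule $i(t)=\min\{\lceil t/T\rceil,M\}$.

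Call a time $t\le n$ *late* if it is at least the $J$-th time of its block. At most $J\lceil n/T\rceil\le n/2$ times are not late.

Fix a late time $t$ and flip $\omega_{i(t)}$. At most $T$ of the states $x_1,\dots,x_t$ change, each by at most $2\kappa r$ in the maximum norm. So Lemma 14 applies with $B=T(2\kappa r)^\eta\le C$. By (7), $F_t$ changes by at least $cr$. The average of $\mathbb E|\hat F_t-F_t|^\eta$ over $\omega$ is therefore at least $cr^\eta$. Summing over late times gives $\mathcal R_n\ge cr\ge cr_n$.

**The term $(L-1)^{1/\eta}$.** Let $1<L\le2$ and put
$$k=\lceil1/\log_2L\rceil\le\frac{2}{L-1},\qquad\mu=2^{1/k}\le L,\qquad r=r_0k^{-1/\eta}.$$
Take a unit state vector $w$ and a linear functional $\varphi_0$ with $\varphi_0(w)=1$ and $|\varphi_0|\le N$. Let $\psi$ be $\varphi_0$ clipped to $[-1/(2\kappa),1/(2\kappa)]$. Then $f:=\mu\psi w$ belongs to $Lip(L,N)$.

For $\omega\in\{\pm1\}^{\mathbb N}$, set $u_t=0$ and $x_1=r\sum_{l\ge0}2^{-l}\omega_{1+l}\,w$. Set $v_{ik}=-2r\omega_iw$ for $i\ge1$, and $v_t=0$ at all other times. By induction,
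$$x_{(i-1)k+j}=r\mu^{j-1}\sum_{l\ge0}2^{-l}\omega_{i+l}\,w\qquad(1\le j\le k).$$
Here $N(x_t)\le4r$, so the clipping is inactive and the trajectory stays in $\mathcal Z$.

Fix $t$ with $(i-1)k<t\le ik$ and flip $\omega_i$. The inputs seen by the predictor at time $t$ do not change. For $\tau\le t$, the state $x_\tau$ changes by at most $4\kappa r\mu^{\tau-ik}$ in the maximum norm. So Lemma 14 applies with
$$B=\frac{(4\kappa r)^\eta}{1-2^{-\eta/k}}\le Ckr^\eta\le C .$$
The value $F_t$ changes by at least $2r$ in the norm $N$. Averaging over $\omega$ and $t$ gives $\mathcal R_n\ge cr\ge c(L-1)^{1/\eta}$.

The two bounds together prove Theorem 6(ii). ∎

## Appendix B. Technical Lemmas

**Lemma 14 (Two-point bound).** *Let Assumption 3 hold. Consider two scenarios with deterministic inputs that share $u_1,\dots,u_t$ and $v_1,\dots,v_{t-1}$. Suppose that their states satisfy $\Gamma|x_\tau-x'_\tau|^\eta\le1/2$ for $\tau\le t$, and that $\sum_{\tau\le t}|x_\tau-x'_\tau|^\eta\le B$. Then every predictor satisfies*
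$$\mathbb E|\hat F_t-F_t|^\eta+\mathbb E'|\hat F_t-F'_t|^\eta\ge\tfrac12e^{-4\Gamma B}\big(|F_t-F'_t|/2\big)^\eta .$$

**Proof.** The two laws $Q$ and $Q'$ of $(y_1,\dots,y_t)$ are product measures. Their Hellinger affinity is at least $\prod_\tau(1-\Gamma|x_\tau-x'_\tau|^\eta)\ge e^{-2\Gamma B}$. Le Cam's inequality gives $\int\min(dQ,dQ')\ge\frac12e^{-4\Gamma B}$. Any prediction is at distance at least $|F_t-F_t'|/2$ from one of the two targets. ∎

The next lemma is a functional version of the fact that a convex body and its reflection in the centroid overlap in a fixed fraction of their volume (Milman and Pajor, 2000). The entropy argument is borrowed from H. Huang et al. (2022).

**Lemma 15 (Centring).** *Let $N(w)=1$ and $\delta>0$. There is a linear functional $\varphi$ with $|\varphi|\le N$ such that $G=N-\varphi$ satisfies*
$$G(w)\le D\delta,\qquad\operatorname{vol}\{G\le\delta\}\le2e^{2D}\operatorname{vol}I(w,\delta).$$

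**Proof.** For $\varphi$ in the open dual unit ball, homogeneity gives
$$Z(\varphi):=\int e^{\varphi-N}=D!\,\operatorname{vol}\{N-\varphi\le1\}.$$
For $\varphi$ on the boundary of that ball, the set $\{N-\varphi\le1\}$ contains a half-infinite tube. By Fatou's lemma, $Z$ tends to infinity at the boundary.

Put $q=w/\delta$. Then $\log Z(\varphi)-\varphi(q)$ has an interior minimiser, which we take as $\varphi$. The first-order condition says that the density $p=e^{-G}/Z$ has mean $q$. Under $p$, the variable $G$ has the Gamma distribution with shape $D$ and mean $D$. Jensen's inequality gives $G(q)\le D$, which is the first claim.

Let $S$ be the sum of two independent draws from $p$. Its density $p_2=p*p$ is log-concave by Prékopa's theorem, and its mean is $2q$. We use, in turn, Jensen's inequality, the non-negativity of relative entropy and the subadditivity of $G$:
$$\log p_2(2q)\ge\mathbb E\log p_2(S)\ge\mathbb E\log p(S)\ge-2D-\log Z .$$

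Let $\chi(a)=N(q+a)+N(q-a)-2N(q)$. Since $\varphi(q)\le N(q)$, we have $G(q+a)+G(q-a)\ge\chi(a)$. Therefore $p_2(2q)\le Z^{-2}\int e^{-\chi}$, and so
$$Z\le e^{2D}\int e^{-\chi}.$$
The function $\chi$ is convex and non-negative, and it vanishes at $0$. Hence $\operatorname{vol}\{\chi\le t\}\le\max(1,t^D)\operatorname{vol}\{\chi\le1\}$, and
$$\int e^{-\chi}\le2\,D!\,\operatorname{vol}\{\chi\le1\}=2\,D!\,\delta^{-D}\operatorname{vol}I(w,\delta).$$
Since $Z=D!\,\delta^{-D}\operatorname{vol}\{G\le\delta\}$, the second claim follows. ∎

**Proof of Proposition 7.** The case $D=1$ is clear, so let $D\ge2$. For a unit state vector $w$, choose a functional $\varphi_0$ of the state coordinates alone with $\varphi_0(w)=1$ and $|\varphi_0|\le N$. This is possible because $N(x,u)\ge N(x,0)$ for the norms in the table. Let $H=\ker\varphi_0$.

The lens contains the double cone over its section by $H$, with apexes $\pm w$. It also has bounded width, and by Brunn's theorem this central section is the largest of the parallel ones. Hence, uniformly in $w$,
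$$\operatorname{vol}I(w,\delta)\asymp\operatorname{vol}_{D-1}\big(I(w,\delta)\cap H\big).$$

For $(h,u)\in H$ we have $N(w\pm h)\ge1$. Put $\chi_w(h)=N(w+h)+N(w-h)-2$. On bounded subsets of $H$, the detour through $(h,u)$ behaves as follows.

- For the $p$-norm with $p<\infty$, it is comparable to $\chi_w(h)+|u|^p$.
- For the last norm in the table, it is comparable to $\chi_w(h)+|u|$.
- For the maximum norm, it is at least $\chi_w(h)$, with equality when $|u|\le1$.

The input coordinates therefore contribute the factors $\delta^{s/p}$, $\delta^s$ and $1$ to the volume, respectively.

It remains to treat the state coordinates, which carry a $p$-norm (with $p=2$ in the last row). Let $\nu=\min\{p,2\}$ for $p<\infty$ and $\nu=1$ for $p=\infty$. Then $\chi_w(h)\le C|h|^\nu$ for every $w$. This is the standard bound on the modulus of smoothness of $\ell_p$, and it is the triangle inequality when $\nu=1$.

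The reverse inequality holds for bounded $h\in H$ at a suitable $w$.

- For $p\le2$, take $w$ to be a coordinate vector and $\varphi_0$ the corresponding coordinate. Then $\chi_w(h)=2(1+\|h\|_p^p)^{1/p}-2$.
- For $2<p<\infty$, take $w$ proportional to $(1,\dots,1)$. There the Hessian of the state norm is positive definite on the tangent space.
- For $p=\infty$, take $w=(1,\dots,1)$ and let $\varphi_0$ be the mean of the state coordinates. Then $\chi_w(h)\ge\max_kh_k-\min_kh_k\ge|h|$.

The smallest contribution of the state coordinates is thus of order $\delta^{(d-1)/\nu}$. Multiplying it by the contribution of the inputs gives the table. ∎
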